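# How Many Comparators? A Strict Hierarchy of Core-Guided MaxSAT Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the number $k$ of comparators that a Core-guided MaxSAT solver builds for each core with the procedure $\mathrm{ALK}_k$. The case $k=1$ is the reformulation of PMRes, and $k=\infty$ is that of OLL. We consider unweighted instances, and measure a solver by the total resolution size of its best core sequence. For every fixed $k$, we construct instances that have polynomial sequences with $k+1$ or more comparators, while every sequence with at most $k$ is exponential. We also construct instances that have a polynomial sequence with $k$ comparators, while every sequence of OLL is exponential. In particular, PMRes and OLL are incomparable. The lower bounds allow arbitrary cores in any order, and the upper bounds use only minimal cores. Finally, a larger finite $k$ simulates a smaller one once a constant number of trivially falsified soft clauses is added. Up to this padding, these results determine all simulations between the procedures.

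## 1 Introduction

A Core-guided MaxSAT solver repeatedly obtains an unsatisfiable core from a SAT solver and replaces the soft constraints in it with new ones. The replacement defines auxiliary variables, which later SAT calls can use in their proofs.

Alòs et al. (2026) describe this replacement as a sequence of applications of the MaxSAT rule *D4* and the *Extension* rule. Their procedure $\mathrm{ALK}_k$ sorts the core partially, stopping after $k$ output comparators. It interpolates between PMRes (Narodytska and Bacchus 2014) and OLL (Andres et al. 2012; Morgado et al. 2014). In their experiments, one, six and all comparators solve 402, 408 and 395 instances, respectively, which they explain as a balance between propagation and encoding size. They also prove that two core sequences of the same solver can differ exponentially in hardness, and they propose searching the tree of sequences for an easy one.

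This raises a question: *can a good choice of cores make up for a bad choice of $k$?* We show that it cannot. Throughout, instances are unweighted, $k$ is fixed, auxiliary variables are defined in both directions, and SAT calls are measured by resolution size.

As a first contribution, we prove that each additional comparator can give an exponential gain. There are instances with a polynomial core sequence for every $\ell>k$, including $\ell=\infty$, on which the whole tree of sequences is exponentially hard for every $\ell\le k$ (Theorem 5.4).

As a second contribution, we prove that building all comparators can cause an exponential loss. There are instances with a polynomial sequence for $\mathrm{ALK}_k$ on which the whole tree is hard for $\mathrm{ALK}_\infty$, and for OLL with any Totalizer (Theorem 6.4).

We complement these separations with a simulation. For finite $\ell>k$, $\mathrm{ALK}_\ell$ simulates $\mathrm{ALK}_k$ after adding $\ell-k$ trivially falsified soft clauses (Theorem 3.6). Both separations survive such padding. Hence the finite values of $k$ form a strictly increasing chain, and OLL is incomparable with every member of it (Corollary 6.5).

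The separating instances are artificial. The upper bounds show that a short sequence exists, and do not say that a particular heuristic finds it.

## 2 Preliminaries

**Definition 2.1.** An *instance* $\varphi$ consists of a satisfiable set of hard clauses and a set of *soft variables*. Each soft variable $x$ stands for the soft clause $\neg x$ of weight 1. The cost of an assignment is its number of true soft variables, and $\mathrm{opt}(\varphi)$ is the least cost of a model of the hard clauses.

**Definition 2.2.** A *core* is a set $K$ of soft variables such that the hard clauses and the assumptions $\{\neg x:x\in K\}$ are unsatisfiable. It is *minimal* if no proper subset is a core.

**Definition 2.3.** The *padded* instance $\varphi^{+h}$ has $h$ additional soft variables, each forced to be true by a hard unit clause.

**Definition 2.4.** The *size* of a resolution refutation is its number of clauses. Its *width* is the largest number of literals in one of them.

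Resolution is implicationally complete: if a set of clauses implies a non-tautological clause $C$, it derives a subclause of $C$. When we say that a clause is derived, we allow a subclause. We use the following result.

**Theorem 2.5** (Bonet and Galesi 2001). *There are unsatisfiable 3-CNF formulas $F_n$, with $O(n^2)$ variables and $O(n^3)$ clauses, that have resolution refutations of size $O(n^3)$, but all of whose resolution refutations have width $\Omega(n)$.*

We write $[P]$ for the truth value of a statement $P$. Constant factors may depend on $k$. The exponents in $n^{O(1)}$ are absolute.

## 3 Core Sequences with $k$ Comparators

Applying *D4* to the soft clauses $\neg e$ and $\neg e'$, and reifying both conclusions, amounts to defining two fresh variables as $e\vee e'$ and $e\wedge e'$. We call this a *gate*. Both directions of each definition become hard clauses, as in the strategy `ext2` of Alòs et al. (2026). A gate preserves the number of true variables.

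**Definition 3.1.** A *pass* over a list $(e_1,\dots,e_m)$ starts with $e_1$ as its *carry*. For $j=2,\dots,m$, it applies a gate to the carry and $e_j$. The disjunction becomes the new carry, and the conjunction is the *output* at position $j$.

**Definition 3.2.** For $k\in\{1,2,\dots,\infty\}$, $\mathrm{ALK}_k$ performs $\min(k,m-1)$ passes, each over the outputs of the previous one. The *top* is the final carry of the first pass. The *new soft variables* are the final carries of the other passes and the outputs of the last pass. If $m=1$, the top is $e_1$ and there are no new soft variables.

We keep the original numbering of positions. By induction on $i$, the carry and the output of pass $i$ at position $j$ are, respectively,

$$[e_1+\dots+e_j\ge i]\qquad\text{and}\qquad e_j\wedge[e_1+\dots+e_{j-1}\ge i].\tag{1}$$

Thus the new soft variables of $\mathrm{ALK}_\infty$ are $[e_1+\dots+e_m\ge i]$ for $2\le i\le m$. A Totalizer (Bailleux and Boufkhad 2003) produces the same soft variables. It places the list at the leaves of a binary tree, and its auxiliary variables are the thresholds of the number of true entries below each node.

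**Definition 3.3.** A *$k$-sequence* is a sequence of *steps*. Each step:

1. chooses a core of the current instance, lists it in any order, and gives a resolution refutation of the hard clauses and its assumptions;
2. applies $\mathrm{ALK}_k$, and adds the definitions and the unit clause for the top to the hard clauses;
3. replaces the variables of the core with the new soft variables.

The sequence is *complete* if no core remains. Its *size* is the total size of its refutations. We write $S_k(\varphi)$ for the least size of a complete $k$-sequence.

Cores need not be minimal, and may even contain variables that the refutation does not use. Sharing derived clauses between steps would save at most a factor equal to the number of steps, so we ignore it.

**Definition 3.4.** A *$k$-network* is the circuit obtained from such steps when the lists are not required to be cores. Some of its inputs may be constants.

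Every variable of a network is a Boolean function of the inputs, and it enters at most one gate.

**Lemma 3.5.** *A sequence for $\varphi$ is complete if and only if it has $\mathrm{opt}(\varphi)$ steps. In its network, every input with fewer true variables than there are steps makes some top false.*

*Proof.* Since gates preserve sums, the number of true inputs equals the number of true tops plus the number of true current soft variables. This gives the second claim. All tops are true in every model of the original hard clauses. After $t$ steps, such a model therefore has cost $t$ plus its number of true current soft variables, which gives the first claim. □

### 3.1 Simulating Fewer Comparators

A true variable at the front of a list uses up one pass. It can then be recovered and used again.

**Theorem 3.6.** *Let $k<\ell<\infty$ and $h=\ell-k$. Then $S_\ell(\varphi^{+h})$ is polynomial in $S_k(\varphi)+|\varphi|+\ell$.*

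*Proof.* We follow a given $k$-sequence step by step. The $\ell$-sequence maintains a counterpart of each of its variables, and $h$ further soft variables called *fillers*. It also maintains a derivation of the unit clauses for the fillers and of the renamed hard clauses of the $k$-sequence. Initially, the fillers are the padding variables.

To simulate a step on a list $K$, we use the list formed by the fillers followed by the counterpart of $K$. The given refutation shows that this is a core.

In each of the first $h$ passes, the carry is true throughout, so each output is equivalent to the entry at its position. These passes leave a copy of $K$, on which the remaining passes reproduce $\mathrm{ALK}_k$. The equivalences, and the renamed definitions, take a constant number of resolution inferences per gate.

Dropping the assumptions from the given refutation derives the disjunction of $K$, and hence the counterpart of the top. This counterpart and the final carries of passes $2,\dots,h$ are soft, and they are the next $h$ fillers.

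The maintained derivation grows by a polynomial additive amount per step. At the end, we remove the fillers as unit cores. □

### 3.2 Related Work

The closest result is Theorem 7.3 of Alòs et al. (2026), which separates two sequences of one algorithm. We separate the best sequence of one algorithm from every sequence of another.

Bonet et al. (2021) show that Core-guided solving with the dual-rail encoding can outperform resolution. Bonacina et al. (2026) introduce the Comparator Calculus, a proof system that models Core-guided inference. Narodytska and Bjørner (2022) and Katsirelos (2023) analyze the cores of the input formula that these algorithms discover implicitly. Schidler and Szeider (2025) relate the structure of OLL reformulations to running time experimentally. To our knowledge, neither a hierarchy in $k$ nor an exponential separation between the best sequences of PMRes and OLL was known.

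Section 4 adapts standard tools. Turning width into size by substitution and random restriction is an argument of Alekhnovich and Razborov (see Ben-Sasson 2009). Segerlind et al. (2004) use substituted ordering principles in a similar spirit to separate the systems $\mathrm{Res}(k)$. Our labels are a form of dual-rail encoding (Ignatiev et al. 2017). The new ingredients are the gadgets and the analysis of arbitrary networks in Sections 5 and 6.

## 4 From Gadgets to Exponentially Hard Sequences

Both separations follow one plan. The instance contains many copies of a small gadget, together with a contradiction about certain functions of the copies. The contradiction is easy to refute when these functions have their own variables. It is hard when many of them can be restricted to conjunctions that the network does not compute.

**Definition 4.1.** A *gadget* $G$ is a fixed instance in which every variable is soft, together with one or two lists of Boolean functions of its variables, called *tests*. We write $G^q$ for the union of $q$ disjoint copies. Each list of $G^q$ collects the corresponding tests of all copies.

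### 4.1 The Instances

Let $\nu$ be the number of literals over the variables of $F_n$, and put
$$L=130\nu^2 .$$
The instance has parameters $q,r=\Theta(L)$. Let $\nu'$ be the power of two with $2\nu\le\nu'<4\nu$. Let $M$ be the least power of two that is at least $\nu'$ and at least the length of each list of $G^q$. We index the tests of each list by distinct elements of $\mathrm{GF}(M)$, viewed as bit strings.

A *labelling* $\lambda$ consists of one list and a polynomial of degree at most 3 over $\mathrm{GF}(M)$. To label a test of that list, evaluate the polynomial at its index and keep the first $\log_2\nu'$ bits. Of the $\nu'$ possible values, $\nu$ stand for the literals of $F_n$ and the rest stand for *blank*.

There are at most $2M^4$ labellings. For a fixed list and a uniform polynomial, the labels are 4-wise independent. Each literal has probability at least $1/(4\nu)$, and blank has probability at least $1/2$.

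For each clause $C$ of $F_n$, we introduce vectors $p_C,p'_C$ of $\log_2M$ *pointer variables*. Let $E_{C,\alpha,\alpha'}$ be the clause that is false exactly when $(p_C,p'_C)=(\alpha,\alpha')$. The formula $\Psi_\lambda$ has two kinds of constraints:

- **(A)** $\neg g\vee\neg g'$, for all tests $g,g'$ with complementary labels.
- **(B)** For all $C,\alpha,\alpha'$: the constraint $E_{C,\alpha,\alpha'}\vee g$ if $\alpha\oplus\alpha'$ is the index of a test $g$ whose label belongs to $C$, and the clause $E_{C,\alpha,\alpha'}$ otherwise.

Each constraint is written as a constant number of clauses, without new variables. The formula $\Psi_\lambda$ is unsatisfiable, because the labels of the true tests would form a consistent set of literals that meets every clause of $F_n$.

**Definition 4.2.** The instance $\Phi_n(G,q,r)$ has as soft variables those of $G^q$ and new variables $s_1,\dots,s_r$. It has a selector variable $w_\lambda$ for each labelling. Its hard clauses are:

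- the hard clauses of $G^q$;
- $\neg w_\lambda\vee D$, for each $\lambda$ and each clause $D$ of $\Psi_\lambda$;
- $s_i\vee\bigvee_\lambda w_\lambda$, for $1\le i\le r$.

The instance has size $n^{O(1)}$. In every model, all selectors are false and all $s_i$ are true. Its optimum is therefore $q\cdot\mathrm{opt}(G)+r$.

### 4.2 Short Sequences

**Lemma 4.3.** *Suppose that $G$ has a complete $\ell$-sequence of minimal cores in which every test is computed by some variable. Then $\Phi_n(G,q,r)$ has a complete $\ell$-sequence of minimal cores of size $n^{O(1)}$.*

*Proof.* We first run the given sequence on each copy. Its cores remain minimal, since every model of one copy extends to a model of the whole instance. Let $\hat g$ be the variable that computes the test $g$.

Fix $\lambda$. For a clause $C$ over the variables of $F_n$, let $C^*$ be the disjunction of all $\hat g$ whose label belongs to $C$. By implicational completeness, we can replace $g$ with $\hat g$ in each constraint of $\Psi_\lambda$ at constant cost, using the definitions of at most two copies. Resolving away the pointer variables in (B) then gives $C^*$ for every clause $C$ of $F_n$, in $O(M^2)$ inferences each.

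We now follow the short refutation of $F_n$. Suppose that we have $(A\vee x)^*$ and $(B\vee\neg x)^*$. For each $g$ labelled $x$, resolving the second clause with the clauses from (A) gives $B^*\vee\neg\hat g$. Resolving these with the first clause gives $(A\vee B)^*$. This takes $O(M^2)$ inferences.

Hence $\neg w_\lambda$ has a derivation of polynomial size for every $\lambda$, and so does each $s_i$. The $r$ unit cores $\{s_i\}$ complete the sequence. □

### 4.3 Hard Sequences

**Definition 4.4.** Consider a network whose inputs are the variables of $G^q$ and constants. A *trap of cost $b$* replaces each variable of $G^q$ with a constant or a literal over new variables $u_1,v_1,\dots,u_L,v_L$, in such a way that:

- **(T1)** For all values of the new variables, the hard clauses of $G^q$ hold and at most $b$ variables of $G^q$ are true.
- **(T2)** Every variable of the network becomes a constant or a literal.
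- **(T3)** One of the lists contains tests $g_1,\dots,g_L$ such that $g_i$ becomes $u_i\wedge v_i$. All its other tests become 0, except for at most one *companion* for each $i$. The companion of $g_i$ depends only on $u_i,v_i$, and is 0 when $(u_i,v_i)=(1,0)$.

**Lemma 4.5.** *Consider a complete sequence for $\Phi_n(G,q,r)^{+h}$. Set the variables $s_i$ to 0 and the padding variables to 1. If the resulting network has a trap of cost less than $q\cdot\mathrm{opt}(G)+r$, then some step has a refutation of size $2^{\Omega(n)}$.*

*Proof.* We choose a step, then a labelling, and finally a random substitution.

*The step.* Apply the trap, and replace each network variable with its value. This satisfies all definitions. By (T1) and Lemma 3.5, not all tops become the constant 1. Take the first step whose top does not. By (T2), we can make this top 0 by fixing a single pair $u_{i_0},v_{i_0}$.

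All assumptions of that step are now true, because its top is the disjunction of its core. The unit clauses for the earlier tops, the padding clauses and the hard clauses of $G^q$ are also true. Let $\Pi$ be the refutation of this step.

*The labelling.* Choose a uniform polynomial for the list in (T3). Call $i\ne i_0$ *good* for a literal $\theta$ if $g_i$ has label $\theta$ and its companion, if any, is blank. These events have probability at least $1/(8\nu)$, and for fixed $\theta$ they are pairwise independent.

The expected number $\mu$ of good indices is at least $(L-1)/(8\nu)>16\nu$. By Chebyshev's inequality, the probability that there are fewer than two is at most
$$\frac{\mu}{(\mu-1)^2}\le\frac4\mu<\frac1{4\nu}.$$
Moreover, $g_{i_0}$ and its companion are both blank with probability at least $1/4$. So there is a labelling $\lambda$ for which they are blank and every literal has two good indices.

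Set $w_\lambda=1$ and all other selectors to 0. Keep two good indices for each literal, and set $(u_i,v_i)=(1,0)$ for every remaining $i\ne i_0$. For each $\theta$, exactly two tests labelled $\theta$ are now not identically 0. They are conjunctions on four variables in total, and we call these four variables a *group*. Each pair formed by a coordinate of $p_C$ and the same coordinate of $p'_C$ is also a group. The clauses of $\Pi$ now mention only variables of groups.

*The substitution.* We replace the variables of each group with functions of the variables of $F_n$, making independent random choices.

- In the group of $\theta$, choose one of the four variables uniformly and replace it with $\theta$. Set the other variable of its conjunction to 1, and the remaining two to 0. One test labelled $\theta$ becomes $\theta$, and all others become 0.
- For a clause $C$ of $F_n$, let $\pi_C$ be the index of the surviving test of the first true literal of $C$, or of its first literal if $C$ is false. This is a function of the variables of $C$. In each pointer group of $C$, give a uniformly chosen variable a uniform constant value. Define the other variable so that $p_C\oplus p'_C=\pi_C$.

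Every literal over a group becomes the constant 1 with probability at least $1/4$. A clause that mentions at least $W$ groups therefore avoids becoming 1 with probability at most $(3/4)^W$.

Let $W$ be the least integer with $|\Pi|<(4/3)^W$. By the union bound, some choice turns all such clauses into 1. Every clause of $\Pi$ then becomes a Boolean function of at most $3W$ variables of $F_n$.

The constraints (A) become true, since only tests with true labels can be true. Each constraint (B) for $C$ becomes a consequence of $C$. All other initial clauses are true, and the function of each derived clause follows from those of its two premises.

We obtain a refutation of $F_n$ by going through $\Pi$ and deriving, for each function, all the clauses over its variables that it implies. For an initial clause, these are subsumed by a clause of $F_n$. For a derived clause, implicational completeness gives derivations that use only the at most $6W$ variables of the two premises.

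The last function is 0, so $F_n$ has a refutation of width at most $6W$. Theorem 2.5 gives $W=\Omega(n)$, and $|\Pi|\ge(4/3)^{W-1}$. □

**Remark.** The proof uses the definitions only through the fact that the intended values satisfy them. The lower bounds therefore also hold with one-directional definitions, and with any additional clauses implied by the definitions.

## 5 One More Comparator Can Be Exponentially Better

Fix a finite $k\ge1$.

**Definition 5.1.** The gadget $G_k$ has a *heavy block* $B$ of $k+2$ variables, and *light blocks* $P_2,\dots,P_k$ of two variables each. Write $\|Y\|$ for the number of true variables in a block $Y$. The hard clauses express
$$\|B\|\ge1,\qquad\qquad \|B\|\ge i\ \vee\ \|P_i\|\ge1\quad(2\le i\le k).$$
There is one list of tests, containing the conjunction of each block.

For example, $G_1$ is the single clause $x\vee y\vee z$, with test $x\wedge y\wedge z$. Two passes compute the test. One pass computes only $x\wedge y$ and $(x\vee y)\wedge z$, so when $x$ is true, a second step is needed to obtain $y\wedge z$. However, the gadget contributes only one step to the optimum. We will show that this shortage cannot be repaired by mixing copies.

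**Lemma 5.2.** *We have $\mathrm{opt}(G_k)=k$. For every $\ell>k$, including $\infty$, $G_k$ has a complete $\ell$-sequence of minimal cores that computes all tests.*

*Proof.* The block $B$ is a core. It is minimal, since any one of its variables, together with one variable of each light block, gives a model. The procedure $\mathrm{ALK}_\ell$ sorts $B$ completely. This creates the soft variables $T_i=[\|B\|\ge i]$ for $2\le i\le k+2$, and $T_{k+2}$ is the test of $B$.

For $i=2,\dots,k$, we use the list formed by $P_i$ followed by $T_i$. It is a core. It is minimal, because $T_i$ is its only true entry when $B$ is all true and $P_i$ is all false, and either variable of $P_i$ can be its only true entry when $\|B\|=1$. Its first gate computes the test of $P_i$.

These are $k$ steps, and setting $k$ variables of $B$ to true gives a model of cost $k$. □

**Lemma 5.3.** *Let $q=(20k+24)L$. Every network on $G_k^q$ with at most $kq+14L$ steps, and at most $k$ passes per step, has a trap of cost $kq+12L$.*

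*Proof.* The *quota* of a heavy block is $k$, and that of a light block is 0. Thus every block has two variables more than its quota.

*The process.* Initially, all variables of $G_k^q$ are *free*. We go through the gates in order, and assign to free variables either constants or literals over fresh *bits*. We maintain two invariants:

- Every network variable seen so far equals a constant, a literal over a bit, or a free variable.
- Those that have not yet entered a gate equal constants or pairwise distinct free variables.

A gate with a constant input just outputs its two inputs, possibly swapped. Any other gate is a *meeting* between a free carry $x$ and a free entry $y$. We treat it by one of three rules.

- **(R1)** If $x$ and $y$ lie in different blocks, set $x:=\beta$ and $y:=\neg\beta$ for a fresh bit $\beta$. The new carry is 1 and the output is 0. If a block now has two variables assigned by this rule, set its remaining free variables to 1.
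- **(R2)** If they lie in one block, which has fewer ones than its quota, set $x:=1$. The new carry is 1 and the output is $y$.
- **(R3)** If they lie in one block, whose quota is filled, set $x:=0$. The new carry is $y$ and the output is 0. The block is now *lost*. If $y$ is still free at the end of the step, set $y:=0$.

The rules preserve both invariants. A block is *hit* if it is not lost and has a variable assigned by (R1). A hit block never becomes lost, since (R3) requires a filled quota and two free variables. It receives at most two bits. Meetings treated by (R2) or (R3) are called *internal*.

*Claim: after an internal meeting, the next meeting of the same step, if there is one, involves $y$.*

Once the carry is 1, it stays 1 and the pass has no further meeting. So at any meeting, all earlier outputs of the pass are 0. After (R2), $y$ is therefore the first nonzero entry of the next pass, and becomes its carry. After (R3), $y$ is already the carry.

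As the carry, $y$ moves over zeros until one of three things happens. It may meet a free variable, as claimed. It may reach a 1, in which case it is again the first nonzero entry of the next pass. Or it may reach the end of the list, in which case all outputs are 0 and the step has no further meeting. This proves the claim.

After (R3), $y$ is the only free variable of its block, so the next meeting of the step is treated by (R1). We draw three consequences.

1. Each pass has at most one internal meeting, so each step has at most $k$.
2. In a step that does not use (R1), all meetings belong to one block.
3. At any time, at most one lost block has a free variable. Hence every use of (R1) gives a bit to a hit block.

*Many blocks survive.* Let $N=5L$. We pause the process as soon as at least $N$ blocks are hit, or at the end of the network if this never happens. We show that, at the pause, at least $N$ blocks are not lost.

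Only the second case needs an argument. By consequence 3, rule (R1) was used fewer than $2N$ times. By consequence 1, the steps that used it contain fewer than $2kN$ internal meetings. Call the blocks of these meetings *spoiled*.

A lost light block had one internal meeting, and a lost heavy block had $k+1$. By consequences 1 and 2, an unspoiled lost block therefore has at least one step of its own if it is light, and at least two if it is heavy.

Give light blocks weight 1 and heavy blocks weight 2. The total weight is $(k+1)q$, so the blocks that are not lost have weight at least
$$(k+1)q-(kq+14L)-4kN=10L=2N.$$
There are thus at least $N$ of them.

*Completing the assignment.* Choose a set $\mathcal B$ of $N$ or $N+1$ blocks that are not lost, including all hit blocks. This is possible because one meeting hits at most two new blocks. In every other block that is not lost, fill the quota with ones and set the other two variables to 0.

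Now resume the process. If any gates remain, all blocks of $\mathcal B$ are hit, so none of them becomes lost. At the end, fill the quota of each block of $\mathcal B$, and give a fresh bit to each variable that is still free.

Every heavy block now contains exactly $k$ constant ones, so the hard clauses hold. Every bit occurs in a block of $\mathcal B$, so there are at most $2(N+1)\le12L$ bits. Each bit makes at most one variable true. This proves (T1), and the first invariant gives (T2).

*The tests.* Every block outside $\mathcal B$ contains a 0, so its test is 0. The test of a block in $\mathcal B$ is a conjunction of two literals over different bits. A bit occurs in at most two blocks, and if it occurs in two, it has opposite signs there.

Join two blocks of $\mathcal B$ by an edge for each bit they share. The components are paths and cycles. Orient each component, and name the two literals of each block $Y$ as $u_Y$ and $v_Y$, so that $v_Y=\neg u_{Y'}$ when $Y'$ is the successor of $Y$. Setting all $u_Y=1$ and all $v_Y=0$ is then consistent.

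Since $|\mathcal B|\ge5L$, we can greedily choose $L$ blocks at pairwise distance at least 3. Keep their bits, and fix all other bits as just described. The test of a chosen block $Y$ is $u_Y\wedge v_Y$.

Any other block has its literal $v$ fixed to 0, unless it is the predecessor of a chosen block $Y$. In that case its test is $\neg u_Y$, or $\neg u_Y\wedge\neg v_Y$ in a cycle of length two. This test is a valid companion. Renaming the remaining bits gives (T3). □

**Theorem 5.4.** *For every finite $k\ge1$, there are unweighted instances $\varphi_n$ of size $n^{O(1)}$ such that:*

1. *for every $\ell>k$, including $\infty$, $\varphi_n$ has a complete $\ell$-sequence of minimal cores of size $n^{O(1)}$;*
2. *for every $\ell\le k$ and every fixed $h\ge0$, $S_\ell(\varphi_n^{+h})\ge2^{\Omega(n)}$.*

*Proof.* Take $\varphi_n=\Phi_n(G_k,q,13L)$ with $q=(20k+24)L$. The first part follows from Lemmas 5.2 and 4.3.

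For large $n$ we have $h\le L$, so a complete sequence for $\varphi_n^{+h}$ has at most $kq+14L$ steps. Lemma 5.3 gives a trap of cost $kq+12L<kq+13L$, and Lemma 4.5 applies. □

**Remark.** The first part also holds for Totalizers, provided that the two variables of each light block are siblings in the tree.

## 6 All Comparators Can Be Exponentially Worse

Full sorting retains only the number of true entries in a core. In contrast, $k$ true entries at the front of a list let all later entries go through $\mathrm{ALK}_k$ unchanged. A later core can then combine them in a different way. We use this to process a grid by rows or by columns, depending on the assignment.

**Definition 6.1.** Let $a=4k+80$. The gadget $G'_k$ has *cells* $x_{ij}$ and further variables $z_{i1},\dots,z_{ik}$, $d_i$ and $d'_j$, for $1\le i,j\le a$. Its *row lists* are
$$R_i=(z_{i1},\dots,z_{ik},x_{i1},\dots,x_{ia},d_i).$$
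Let $x'_{ij}$ be the function computed by the output of pass $k$ over $R_i$ at the position of $x_{ij}$. The *column lists* are
$$C_j=(x'_{1j},\dots,x'_{aj},d'_j).$$
The hard clauses express, over the variables of the gadget, that each row list and each column list has a true entry.

There are two lists of tests. The *row tests* are the outputs of the first pass over each $R_i$ at the positions of the cells. The *column tests* are the outputs of the first pass over each $C_j$ at positions $2,\dots,a$.

We use two consequences of (1). If all $z$ variables are 0, a row test says that a given cell and some earlier cell of its row are true. If all $z$ variables are 1, then $x'_{ij}=x_{ij}$, and a column test says the same about a column.

**Lemma 6.2.** *We have $\mathrm{opt}(G'_k)=2a$, and $G'_k$ has a complete $k$-sequence of minimal cores that computes all tests.*

*Proof.* We process the row lists and then the column lists. They are cores by definition, and their first passes compute the tests.

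To see that a list is minimal, set all variables $d_i,d'_j$ outside it to 1, which satisfies the constraints of the other lists. Any entry can then be made the only true entry of the list. For $x'_{ij}$, this is done by setting $z_{i1},\dots,z_{ik}$ and $x_{ij}$ to 1 and the other cells to 0.

These are $2a$ steps, and setting just the variables $d_i,d'_j$ to 1 gives a model of cost $2a$. □

**Lemma 6.3.** *Consider a network on $(G'_k)^L$ with fewer than $(k+4)aL$ steps, each using $\mathrm{ALK}_\infty$ or a Totalizer. It has a trap of cost $(k+2)aL+2L$.*

*Proof.* Associate a binary tree with each step, with the entries of its list at the leaves. For a Totalizer, this is its own tree. For $\mathrm{ALK}_\infty$, it is the tree whose internal nodes are the prefixes of the list. Put the cells that enter no list in one further tree. Each cell lies in exactly one tree, and there are at most $(k+4)aL$ trees.

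*Clusters.* Process each tree from the leaves to the root. At each node, collect the unclustered cells of its two children. If there are at least five, they form a *cluster*. Thus clusters have between five and eight cells, and at most four cells per tree remain unclustered.

The cells below any node consist of whole clusters, together with cells that all join the same later cluster or all remain unclustered. Hence each node splits at most one cluster. The number of clusters is at least
$$\frac{a^2L-4(k+4)aL}{8}=8aL.$$

A row and a column share at most one cell. Therefore every cluster meets at least three rows or at least three columns, counting those of all copies. For one of the two directions, at least $4aL$ clusters meet three *lines* of that direction. Fix this direction and call these clusters *wide*. There are $aL$ lines, each with $a$ cells.

*The substitution.* For $i=1,\dots,L$, we choose two wide clusters and three lines. Fewer than $3L$ lines have been chosen before, and they meet fewer than $3aL$ clusters. More than $aL$ wide clusters avoid all these lines, so two of them, $\Gamma$ and $\Gamma'$, meet a common line $\Lambda$.

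Choose a line $\Lambda'\neq\Lambda$ that meets $\Gamma$, and a line $\Lambda''\notin\{\Lambda,\Lambda'\}$ that meets $\Gamma'$. Assign $u_i$ to a cell of $\Gamma\cap\Lambda$ and $\neg u_i$ to a cell of $\Gamma\cap\Lambda'$. Assign $v_i$ to a cell of $\Gamma'\cap\Lambda$ and $\neg v_i$ to a cell of $\Gamma'\cap\Lambda''$.

Finally, set all other cells to 0 and all variables $d_i,d'_j$ to 1. Set all $z$ variables to 0 if the lines are rows, and to 1 if they are columns.

*The conditions.* The hard clauses hold, and at most $2aL+kaL+2L$ variables are true. This is (T1).

Each chosen line $\Lambda$ has exactly two nonzero cells, $u_i$ and $v_i$, and every other line has at most one. In the list of tests for the chosen direction, one test per index $i$ therefore becomes $u_i\wedge v_i$, and the rest become 0. This is (T3), with no companions.

For (T2), note that each cluster has a constant number of true cells and depends on at most one new variable. By induction on the steps, every list has a constant number of true entries. Its new soft variables are thus constants, and so every entry of a list that is not a cell is a constant.

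Since a node splits at most one cluster, the number of true entries below it depends on at most one new variable. This covers all Totalizer variables and all carries.

The remaining variables are the outputs $e_j\wedge[e_1+\dots+e_{j-1}\ge i]$. If $e_j$ is not constant, then it belongs to a cluster, and this is the only cluster that the preceding prefix can split. So the output also depends on at most one new variable. □

**Theorem 6.4.** *For every finite $k\ge1$, there are unweighted instances $\psi_n$ of size $n^{O(1)}$ such that:*

1. *$\psi_n$ has a complete $k$-sequence of minimal cores of size $n^{O(1)}$;*
2. *for every fixed $h\ge0$, $S_\infty(\psi_n^{+h})\ge2^{\Omega(n)}$, and the same bound holds if the steps use Totalizers of arbitrary shapes.*

*Proof.* Take $\psi_n=\Phi_n(G'_k,L,(k+1)aL)$, whose optimum is $(k+3)aL$. The first part follows from Lemmas 6.2 and 4.3.

For large $n$, a complete sequence for $\psi_n^{+h}$ has fewer than $(k+4)aL$ steps. Lemma 6.3 gives a trap of cost $(k+2)aL+2L<(k+3)aL$. Lemma 4.5 applies, since Totalizers also preserve the number of true variables. □

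We can now compare all the procedures. Say that $\mathrm{ALK}_\ell$ *simulates $\mathrm{ALK}_k$ up to padding* if, for some constant $h$, $S_\ell(\varphi^{+h})$ is polynomial in $S_k(\varphi)+|\varphi|$ for all unweighted instances $\varphi$.

**Corollary 6.5.** *Let $k,\ell\in\{1,2,\dots,\infty\}$. Then $\mathrm{ALK}_\ell$ simulates $\mathrm{ALK}_k$ up to padding if and only if $\ell=k$ or $k<\ell<\infty$. In every other case, the gap is exponential in a fixed power of the instance size, with or without padding.*

*Proof.* The simulation is Theorem 3.6. If $\ell<k$, apply Theorem 5.4 with $\ell$ in the role of $k$. If $k<\ell=\infty$, apply Theorem 6.4. □

## 7 Conclusions and Future Work

We have shown that the number of comparators changes which short proofs a Core-guided solver can produce on unweighted instances. Each additional comparator can give an exponential gain, and full sorting can cause an exponential loss. In particular, the reformulations of PMRes and OLL are incomparable.

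The lower bounds cover every complete sequence, so no restart policy, ordering of assumptions or learned choice of cores can avoid them while the reformulation stays fixed. This gives a theoretical reason for portfolios to vary the reformulation as well as the sequence. The results concern worst cases, and we do not claim that they explain the measurements on benchmark instances.

Three questions remain open. We do not know whether Theorem 3.6 holds without padding. Our arguments do not cover weighted instances, where unfolding lets one variable enter several gates. Finally, it would be interesting to obtain the separations on a natural problem, such as vertex cover.

## References

J. Alòs, C. Ansótegui, and E. Torres. 2026. "Revisiting SAT-Based Solvers: MaxSAT Rules and Core Sequences." *J. Artif. Intell. Res.*, 85, Article 16.

B. Andres, B. Kaufmann, O. Matheis, and T. Schaub. 2012. "Unsatisfiability-based optimization in clasp." In: *ICLP 2012, Technical Communications*, 211–221.

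O. Bailleux and Y. Boufkhad. 2003. "Efficient CNF Encoding of Boolean Cardinality Constraints." In: *CP 2003*, 108–122.

E. Ben-Sasson. 2009. "Size-Space Tradeoffs for Resolution." *SIAM J. Comput.*, 38, 6, 2511–2525.

I. Bonacina, J. Levy, and I. M. Liberal. 2026. "Beyond Core-Guided MaxSAT." In: *SAT 2026*. doi:10.4230/LIPIcs.SAT.2026.9.

M. L. Bonet, S. Buss, A. Ignatiev, A. Morgado, and J. Marques-Silva. 2021. "Propositional proof systems based on maximum satisfiability." *Artif. Intell.*, 300, 103552.

M. L. Bonet and N. Galesi. 2001. "Optimality of size-width tradeoffs for resolution." *Computational Complexity*, 10, 4, 261–276.

A. Ignatiev, A. Morgado, and J. Marques-Silva. 2017. "On Tackling the Limits of Resolution in SAT Solving." In: *SAT 2017*. arXiv:1705.01477.

G. Katsirelos. 2023. "An Analysis of Core-Guided Maximum Satisfiability Solvers Using Linear Programming." In: *SAT 2023*, LIPIcs 271, Article 12.

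A. Morgado, C. Dodaro, and J. Marques-Silva. 2014. "Core-Guided MaxSAT with Soft Cardinality Constraints." In: *CP 2014*, 564–573.

N. Narodytska and F. Bacchus. 2014. "Maximum Satisfiability Using Core-Guided MaxSAT Resolution." In: *AAAI 2014*, 2717–2723.

N. Narodytska and N. Bjørner. 2022. "Analysis of Core-Guided MaxSat Using Cores and Correction Sets." In: *SAT 2022*, LIPIcs 236, Article 26.

A. Schidler and S. Szeider. 2025. "Analyzing Reformulation Performance in Core-Guided MaxSAT Solving." In: *SAT 2025*, LIPIcs 341, Article 26.

N. Segerlind, S. Buss, and R. Impagliazzo. 2004. "A Switching Lemma for Small Restrictions and Lower Bounds for k-DNF Resolution." *SIAM J. Comput.*, 33, 5, 1171–1200.
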